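# Stochastic interventions of growing duration in time series with unknown propensity scores: How many days can be assessed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Weinberger, Wellenius, Dominici and Braun study the effect of multiplying the odds of treatment by $\delta$ on $L$ consecutive days of one time series. Their central limit theorem keeps $L$ fixed and does not account for estimating the propensity score. We let $L$ grow with the number $n$ of windows, and let the propensity score be an unknown member of a given class. Outcomes and odds ratios are bounded, but the series need not be stationary or mixing. First, we turn any online regression algorithm for the class into an estimator whose error is a martingale plus an explicitly bounded remainder. Second, if the regret after $m$ rounds is $O(m^{1/r})$ with $r>2$, we prove asymptotic normality under a Lyapunov condition of order $r$ and a stable conditional variance. This covers durations proportional to $\log n$. Third, for constant $\delta\ne1$, we determine the minimax mean absolute error up to factors polynomial in $L$. This holds for every separable class bounded away from 0 and 1, once the class is enlarged by one function and by days with known probabilities. Finally, consider a bounded logistic model with a wide enough covariate range and $d=n^{a+o(1)}$ coefficients, $a<1$. Its longest uniformly estimable duration is asymptotically $\log(n/d)/\kappa(\delta)$, for an explicit constant $\kappa(\delta)$.

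*Key words:* Incremental propensity score; Minimax rate; Online regression; Time series.

## 1. Introduction

A policy such as issuing heat alerts more readily acts over many days in a row. Wu et al. (2021) assess such policies from a single time series through the incremental time-varying propensity score (ItvPS) intervention, which multiplies each day's odds of treatment by a chosen factor. Their main result, Proposition 1, states that an inverse probability weighted estimator is asymptotically normal for a fixed duration. They list long durations and flexible propensity models among the remaining difficulties.

These two difficulties interact. First, each weight is a product over days, so a few rare treatment paths carry most of the effect of a long intervention. Second, a propensity model that fits well on average may fit badly on exactly those paths. Third, when covariates and outcomes depend arbitrarily on the past, there is no independent sample for cross-fitting, and there may be no learnable outcome model.

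Earlier work covers parts of this problem. For known propensity scores, Bojinov and Shephard (2019) introduced the martingale approach. Dempsey and Huch (2025) repaired its treatment of lagged outcomes and allowed growing lags. Hu and Wager (2023) use growing windows under mixing, and Chatterjee and Diaconis (2018) relate the sample size needed for importance sampling to a Kullback–Leibler divergence. For unknown propensity scores and fixed lags, Papadogeorgou et al. (2022) allow parametric models, while van der Laan and Malenica (2018) and Ballinari and Wehrli (2024) impose joint rate conditions on the propensity and outcome fits. With independent units, Kennedy (2019) and Kim et al. (2021) treat incremental effects over several periods. Also with independent data, Gu et al. (2026) show that one learnable nuisance function suffices for a second-order error.

To our knowledge, no earlier result gives a normal limit or a minimax rate for a single series when the duration grows and the propensity score is unknown. For bounded outcomes and odds ratios, Theorem 1 bounds the cost of learning the propensity score at each level of the weights. Theorem 2 deduces asymptotic normality from regret, Lyapunov and variance conditions. For a constant odds ratio, Theorem 3 shows that the estimator is minimax up to powers of the duration, over enlargements of separable classes bounded away from 0 and 1.

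Sections 2 and 3 give the notation, estimand and assumptions. Section 4 presents the estimator and its limit law. Section 5 gives the minimax results, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Set up

### 2.1 Mathematical Notations

On day $t=1,\dots,T$ we observe, in order, covariates $C_t$, a treatment $W_t\in\{0,1\}$ and an outcome $Y_t$. Let $\mathcal F_t=\sigma(C_{1:t},W_{1:t-1},Y_{1:t-1})$, and let $\mathcal F_{T+1}$ contain all the data. The propensity score is $p_t=P(W_t=1\mid\mathcal F_t)$. For deterministic odds ratios $\delta_t$, put
$$\omega_t(a)=\frac{\delta_t^{W_t}}{1+(\delta_t-1)a},\qquad 0\le a\le1 .$$
Then $\omega_t(p_t)$ is the likelihood ratio of the ItvPS intervention on day $t$, and $E\{\omega_t(p_t)\mid\mathcal F_t\}=1$.

The intervention lasts $L$ days; in the notation of Wu et al., $L=t_0+1$. There are $n=T-L+1$ windows. Stage $j$ of window $s$ is day $s+j-1$, and a double subscript refers to that day, as in $p_{s,j}$ or $\mathcal F_{s,j}$. The weights
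$$\Omega_{s,0}=1,\qquad \Omega_{s,j}=\prod_{l\le j}\omega_{s,l}(p_{s,l})$$
form a martingale in $j$. Write $\Omega_s^*=\max_{0\le j\le L}\Omega_{s,j}$.

### 2.2 Online Regression

Let $\mathcal P$ be a class of measurable functions $\mathcal X\to[0,1]$. In round $i$, an online algorithm sees $x_i$, predicts $a_i\in[-1,2]$, and then receives a label $z_i\in[-1,2]$. Algorithms are deterministic and measurable. The regret after $m$ rounds is
$$\sum_{i\le m}(a_i-z_i)^2-\inf_{f\in\mathcal P}\sum_{i\le m}\{f(x_i)-z_i\}^2 .$$
Let $R_m$ be the smallest regret that can be guaranteed on all sequences of length $m$. Call $\mathcal P$ *separable* if it has a countable subclass that is dense under pointwise convergence. For such classes, one algorithm attains $R_m+O\{\log(m+1)\}$ for all $m$ at once (Lemma 1).

*Logistic class.* Take $f(x)=\operatorname{expit}(\theta^\top x)$ with $\theta\in[-1,1]^d$ and $\|x\|_1\le B$, for a fixed $B\ge1$. Then
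$$c\min(d,m)\le R_m\le Cd\log(m+1).$$
The upper bound follows from exponential weights on a $1/m$-net. For the lower bound, present the unit vectors with fair random labels in $\{-1,2\}$.

*Hölder class.* Take the functions $[0,1]^d\to[1/4,3/4]$ in an $\alpha$-Hölder ball around $1/2$. Their sup-norm entropy at scale $\epsilon$ is $O(\epsilon^{-d/\alpha})$. Theorem 1 of Rakhlin and Sridharan (2014) then gives $R_m=O(m^{d/(2\alpha+d)})$ for $\alpha>d/2$, and $R_m=O(m^{1-\alpha/d})$ for $\alpha<d/2$. The second order is exact: use $m$ disjoint bumps of height $cm^{-\alpha/d}$ with fair random labels.

## 3. Causal Estimand and Identification

### 3.1 Causal Estimand

Under the consistency and unconfoundedness assumptions of Wu et al., the mean outcome after intervening on window $s$, given the history at its start, is identified as $\tau_s$ below. The estimand is its temporal average:
$$\tau_s=E(\Omega_{s,L}Y_{s+L-1}\mid\mathcal F_s),\qquad \bar\tau=\frac1n\sum_{s=1}^n\tau_s .$$
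All our results concern this observed-data quantity. We also use the nested regressions
$$\mu_{s,L+1}=Y_{s+L-1},\qquad \mu_{s,j}=E\{\omega_{s,j}(p_{s,j})\mu_{s,j+1}\mid\mathcal F_{s,j}\},$$
for which $\mu_{s,1}=\tau_s$.

### 3.2 Assumptions

**Assumption 1 (Boundedness).** For all $t$, $Y_t\in[0,1]$ and $\delta_t\in[1/\Gamma,\Gamma]$.

This implies $\omega_t(a)\in[1/\Gamma,\Gamma]$. Propensity scores may equal 0 or 1.

**Assumption 2 (Propensity class).** For an unknown $f\in\mathcal P$ and observed $\mathcal F_t$-measurable summaries $X_t$, we have $p_t=f(X_t)$ for all $t$.

**Assumption 3 (Regret).** We are given an online algorithm whose regret after $m$ rounds is at most $R(m)$, for every sequence and every $m$. The function $R$ is known, concave and nondecreasing on $[0,\infty)$, with $R(0)=0$.

## 4. Estimation and Inference

### 4.1 Weighted Estimation

Fix $\lambda\in(0,\infty]$ and any $\mathcal F_{s,j}$-measurable working forecasts $\tilde\mu_{s,j}\in[0,1]$. The choice $\lambda=\infty$, $\tilde\mu=0$ is allowed. Put $\eta=(48\Gamma^4L^4)^{-1}$ and $\hat\Omega_{s,0}=1$. Stage $j$ of window $s$ is processed on its own day, in three steps.

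**1) Assign a cell.** If $\hat\Omega_{s,j-1}>0$, the window *visits* the cell $(s\bmod L,\,j,\,k)$. Here the level $k$ is the least integer $k\ge0$ with $\hat\Omega_{s,j-1}\le2^k$. The $v$th visit to a cell is *accepted* if $R(v)\le\eta v$. If there is no accepted visit, set $\hat\Omega_{s,j}=\Omega^\pm_{s,j}=0$ and $\hat\mu_{s,j}=\tilde\mu_{s,j}$, and skip the next two steps.

**2) Form a pilot weight.** Each cell has its own pilot copy of the online algorithm. Let $b_{s,j}$ be its prediction at $X_{s,j}$, clipped to $[0,1]$. Its label is $W_{s,j}$. Set
$$\hat\Omega_{s,j}=\hat\Omega_{s,j-1}\,\omega_{s,j}(b_{s,j}),\qquad c_{s,j}=\frac{\delta_{s,j}-1}{1+(\delta_{s,j}-1)b_{s,j}} .$$

**3) Correct the weight and the forecast.** For each $l\le j$, the cell has two further copies. They receive $X_{s,l}$ and predict $a^+_{s,j,l}$ and $a^-_{s,j,l}$. Set
$$\Omega^\pm_{s,j}=\hat\Omega_{s,j}\Big\{1-\sum_{l\le j}c_{s,l}(a^\pm_{s,j,l}-b_{s,l})\Big\},\qquad G_{s,j}=\sum_{l\le j}c_{s,l}(a^-_{s,j,l}-a^+_{s,j,l}).$$
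Let $\hat\mu_{s,j}$ be $\tilde\mu_{s,j}+\lambda G_{s,j}/\hat\Omega_{s,j-1}$ clipped to $[0,1]$, with $\infty\cdot0=0$.

When the window ends, put $\hat\mu_{s,L+1}=Y_{s+L-1}$ and $\Delta_{s,j}=\hat\mu_{s,j+1}-\hat\mu_{s,j}$. The copies used in step 3 then receive the labels
$$b_{s,l}\pm g_{s,j,l},\qquad g_{s,j,l}=-\frac{\hat\Omega_{s,j}\,c_{s,l}\,\Delta_{s,j}}{\Gamma^2\,2^k}\in[-1,1].$$
Windows that share a cell do not overlap, so every label arrives before its copy is used again. In particular, $\hat\mu_{s,j}$ is $\mathcal F_{s,j}$-measurable. The estimator is
$$\hat\tau=\frac1n\sum_{s=1}^n\Big\{\hat\mu_{s,1}+\sum_{j=1}^L\frac{\Omega^+_{s,j}+\Omega^-_{s,j}}2\,\Delta_{s,j}\Big\}.$$
With a known propensity score, $R=0$ and $\tilde\mu=0$, this is the estimator of Wu et al.

The cells make the pilot accurate where the weights are large. The two corrections bound the correctly weighted sum from above and below, and $\hat\mu$ is chosen to close the gap between them.

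The telescoping form is that of Jiang and Li (2016) and Kennedy (2019). Lee and Ma (2024) fit the outcome forecasts online when propensities are known. Choosing a forecast to neutralize a learner is the idea behind defensive forecasting (Vovk et al., 2005) and online multicalibration (Garg et al., 2024; Farina and Perdomo, 2026).

### 4.2 Statistical Inference

With sums taken over the pairs $(s,j)$ that fall on day $t$, define
$$D_t^*=\sum\Omega_{s,j}(\mu_{s,j+1}-\mu_{s,j}),\qquad D_t=D_t^*+\sum(\Omega_{s,j-1}-\Omega_{s,j})(\hat\mu_{s,j}-\mu_{s,j}).$$
Both are $\mathcal F_{t+1}$-measurable and have mean zero given $\mathcal F_t$. Let
$$\nu_k=\sum_sP(\Omega_s^*\ge2^k)$$
be the expected number of windows whose weight reaches $2^k$.

**Theorem 1 (Martingale Expansion).** Under Assumptions 1–3 with $\lambda=\infty$, for all $n$ and $L$,
$$E\Big|n(\hat\tau-\bar\tau)-\sum_{t=1}^TD_t\Big|\le CL^7\mathcal R,\qquad \mathcal R=\sum_{k\ge0}2^kR(\nu_k),$$
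where $C$ depends only on $\Gamma$.

A weight of size $2^k$ is thus charged the regret of $\nu_k$ rounds, rather than that of all $n$ rounds. The estimator does not need to know $\nu_k$.

For the limit theorem, let $n\to\infty$ with $\Gamma$ fixed. The law, the class and $L$ may vary with $n$. Write $U\ll V$ if $L^bU/V\to0$ in probability for every fixed $b$. For bounded $L$, this means $U=o_p(V)$. Put $\ell_r=(\sum_sE\Omega_{s,L}^r)^{1/r}$.

**Theorem 2 (Asymptotic Normality).** Let Assumptions 1–3 hold with $R(m)\le Am^{1/r}$ for all $m\ge0$, where $r>2$ is fixed and $A\ge1$. Let $\sigma$ be deterministic with
$$A\ell_r\ll\sigma. \tag{1}$$
Then $n(\hat\tau-\bar\tau)/\sigma\to\mathcal N(0,1)$ in distribution in each of the following cases.

(a) $\lambda=\infty$, and $\sigma^{-2}\sum_tE(D_t^2\mid\mathcal F_t)\to1$ in probability.

(b) $\sigma^{-2}\sum_tE(D_t^{*2}\mid\mathcal F_t)\to1$ in probability, $\ell_2=O(L^b\sigma)$ for some fixed $b$, and
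$$\sigma\ll\lambda\ll\frac{\sigma^2}{A\ell_r},\qquad \sum_{s,j}\Omega_{s,j-1}^2|\tilde\mu_{s,j}-\mu_{s,j}|\ll\sigma^2 .$$

In case (b), also $\hat\sigma/\sigma\to1$ in probability, where $\hat\sigma^2=\sum_t\big(\sum_{s+j-1=t}\hat\Omega_{s,j}\Delta_{s,j}\big)^2$.

Case (a) needs no accuracy of the forecasts, but its variance condition involves $\hat\mu$. In case (b), the variance condition involves only the law of the data, and Wald intervals are asymptotically exact. The variance is then the same as if all propensities and regressions were known. For bounded $L$, case (b) asks only for consistency of the forecasts on average, at no particular rate.

Apart from $A$ and powers of $L$, condition (1) is the Lyapunov condition for the known-propensity estimator. For constant $\delta\ne1$, define
$$K(r)=\max_{0\le p\le1}\frac{1+(\delta^r-1)p}{\{1+(\delta-1)p\}^r}.$$
Iterated conditioning gives $\ell_r^r\le nK(r)^L$. Hence, if $A=n^{o(1)}$ and $\sigma^2\ge cn$, condition (1) holds for every propensity process once
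$$L\le(1-\epsilon)\frac{r-2}{2\log K(r)}\log n$$
for a fixed $\epsilon>0$.

The variance in Theorem 2 includes covariances between overlapping windows. Proposition 1 of Wu et al. omits them, which is the problem Dempsey and Huch (2025) found in earlier work. For example, let $L=2$, $\delta_t=1$ and $Y_t=(2+\epsilon_t+\epsilon_{t-1})/4$, where the $\epsilon_t$ are independent fair signs recorded in $C_{t+1}$. Their formula gives the variance $1/8$, whereas the limit has variance $1/4$.

## 5. Minimax Error and the Longest Estimable Duration

### 5.1 Minimax Error

In this section, $\delta_t=\delta\ne1$ is fixed. Let $\mathrm{kl}(w,p)$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$\Lambda(w,p)=w\log\delta-\log\{1+(\delta-1)p\},\qquad \varphi(x)=\min\{x,\ \sqrt x+R_{\lceil x\rceil}\},$$
$$\mathcal E=\frac1n\sup_{w,p\in[0,1]}e^{L\Lambda(w,p)}\,\varphi\big(ne^{-L\,\mathrm{kl}(w,p)}\big).$$
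Under a constant propensity $p$, about $ne^{-L\,\mathrm{kl}(w,p)}$ windows have a fraction $w$ of treated days, and each has weight $e^{L\Lambda(w,p)}$. The function $\varphi$ adds the sampling error and the cost of learning on those windows.

The lower bound uses an enlarged class $\mathcal P^+$, with contexts $(x,u)\in(\mathcal X\cup\{*\})\times[0,1]$. Each $f\in\mathcal P$ is extended by $f(x,u)=f(x)$ and $f(*,u)=u$, so that $*$ marks a day with known probability. We also add the single function $(x,u)\mapsto u$, under which the recorded probability is always correct.

For a class $\mathcal Q$, let $\mathcal M(\mathcal Q)=\inf\sup E|\hat\tau-\bar\tau|$. The infimum is over all estimators. The supremum is over all laws satisfying Assumptions 1 and 2 with class $\mathcal Q$, with arbitrary additional covariates allowed.

**Theorem 3 (Minimax Error).** Let $\mathcal P$ be separable, with values in $[\epsilon_0,1-\epsilon_0]$ for some $\epsilon_0>0$. For all $n$ and $L$,
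$$cL^{-3}\,\mathcal E\le\mathcal M(\mathcal P^+)\le CL^8\,\mathcal E,$$
where $c>0$ depends only on $(\delta,\epsilon_0)$ and $C$ only on $\delta$. The upper bound is attained by the estimator of Section 4.1. It also holds for $\mathcal M(\mathcal P)$, and it does not need $\epsilon_0>0$.

### 5.2 Explicit Rates

Define
$$\rho(m,\bar r)=\inf_{1\le r\le\bar r}\Big\{\frac{K(r)^L}{m^{r-1}}\Big\}^{1/r}.$$

**Corollary 1 (Rates).**

(i) If $R_m=O(\sqrt m)$, then $\mathcal E\asymp\rho(n,2)$, as for a known propensity score. If $L\frac{\delta-1}{\delta+1}\log\delta\le\log n$, then $\rho(n,2)=n^{-1/2}\{(1+\delta)^2/(4\delta)\}^{L/2}$.

(ii) For the Hölder class with $\alpha<d/2$, $\mathcal E\asymp\rho\{n,d/(d-\alpha)\}$.

(iii) For the logistic class with $d\le n$, $\mathcal E$ is within a factor $C\log(n+1)$ of $\rho(n,2)+\rho(n/d,\infty)$.

The last result needs no enlargement of the class. Put
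$$\kappa(\delta)=\frac{\log\delta}{\delta-1}-1-\log\frac{\log\delta}{\delta-1},\qquad p^\circ=\frac{\delta\log\delta-\delta+1}{(\delta-1)^2}.$$
The number $e^{\kappa(\delta)}$ is known as Specht's ratio, and $K(r)$ as the generalized Kantorovich constant.

**Corollary 2 (Longest Estimable Duration).** Let $\mathcal P$ be the logistic class with $B\ge1+|\operatorname{logit}p^\circ|$ and $d=n^{a+o(1)}$, where $0\le a<1$. Fix $\epsilon\in(0,1)$.

(i) If $L\kappa(\delta)\le(1-\epsilon)\log(n/d)$, then $\mathcal M(\mathcal P)\to0$ at a polynomial rate.

(ii) If $L\kappa(\delta)\ge(1+\epsilon)\log(n/d)$, then $\liminf\mathcal M(\mathcal P)>0$.

Thus $d=n^{0.4}$ coefficients leave the root-$n$ rate intact at every fixed duration, but shorten the longest estimable duration by 40%. For the odds ratio 10 used in the heat alert study, $\kappa\approx0.619$.

## 6. Discussion

We have extended the limit theorem of Wu et al. to growing durations and unknown propensity scores, and found the best possible error as a function of both. Several limitations remain. First, the constants and powers of $L$ are large. The results describe rates, and we make no claim about performance in small samples. Second, the normal limit still needs a stable conditional variance, and case (b) needs the order of $\sigma$ to choose $\lambda$. Third, the general lower bound concerns $\mathcal P^+$ rather than $\mathcal P$. Finally, our bounds are not sharp when $\delta\to1$ and $L$ grows like a power of $n$.

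## Supplementary Materials

### S.1 Proof of Theorem 1

The argument holds for every $\lambda$ until its last sentence. We drop $s$ when one window is considered.

At accepted stages, put $e_j=p_j-b_j$ and $\chi_j=c_je_j$. At other stages, put $e_j=\chi_j=0$. Let $\zeta_j=\sum_{l\le j}|\chi_l|$. These variables, the cell and the acceptance decision are all determined before the treatment of stage $j$. We have $|c_j|\le\Gamma$ and $\omega_j(b_j)=\omega_j(p_j)(1+\chi_j)$. So, at an accepted stage,
$$\hat\Omega_j=\Omega_j\prod_{l\le j}(1+\chi_l).$$

Call a window *sound* at stage $j$ if that stage is accepted and $\zeta_j\le1/2$. Every window is sound at stage 0. At a sound stage the product lies in $[1-\zeta_j,e^{\zeta_j}]$. Together with a comparison of power series, this gives
$$\frac12\le\frac{\hat\Omega_j}{\Omega_j}\le2,\qquad \Big|\prod_{l\le j}(1+\chi_l)^{-1}-1+\sum_{l\le j}\chi_l\Big|\le\frac1{1-\zeta_j}-1-\zeta_j\le2\zeta_j^2. \tag{2}$$

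For a cell of level $k$, let $N$ be its number of accepted visits. Define the finite quantities
$$\mathcal B_j=E\sum_s\max(1,\hat\Omega_{s,j-1})e_{s,j}^2,\qquad \mathcal B=\sum_j\mathcal B_j,\qquad \hat{\mathcal R}=E\sum_{\rm cells}2^kR(N).$$

*Step 1: propagation of pilot errors.* Since $|\chi_j|\le1/L+L\Gamma^2e_j^2$,
$$E(\hat\Omega_{s,j}\mid\mathcal F_{s,j})\le\hat\Omega_{s,j-1}(1+1/L+L\Gamma^2e_{s,j}^2).$$
Fix $l$ and put $u_j=E\sum_s\hat\Omega_{s,j}e_{s,l}^2$ for $j\ge l$. Then $u_l\le\Gamma\mathcal B_l$. For $j>l$, the bound $e_l^2\le1$ gives $u_j\le(1+1/L)u_{j-1}+L\Gamma^2\mathcal B_j$. Iterating, and then using $\zeta_j^2\le L\Gamma^2\sum_{l\le j}e_l^2$, we get
$$E\sum_s\hat\Omega_{s,j}e_{s,l}^2\le3\Gamma^2L\mathcal B\quad(l\le j),\qquad E\sum_{s,j}\hat\Omega_{s,j}\zeta_{s,j}^2\le3\Gamma^4L^4\mathcal B. \tag{3}$$

*Step 2: accuracy of the pilot.* Clipping reduces the pilot's loss, and $(b-W)^2-(p-W)^2$ has conditional mean $(p-b)^2$. Applying the regret bound in each cell therefore gives $\mathcal B\le\hat{\mathcal R}$.

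Call a visit at stage $j$ and level $k$ *bad* if $k\ge1$ and $\zeta_{j-1}>1/2$, and *good* otherwise. Let $N_g$ and $N_b$ count the good and bad visits to a cell, and let $v=N_g+N_b$. Since $R(x)/x$ is nonincreasing, the rejected visits to a cell come first. If $N>0$, then $R(v)/v\le\eta$, so
$$R(N)\le N_g\frac{R(v)}v+N_b\frac{R(v)}v\le R(N_g)+\eta N_b .$$
The final bound is trivial if $N=0$.

By (2), a good visit has $\Omega_s^*\ge2^{(k-2)_+}$. There are $L^2$ cells per level, so Jensen's inequality gives
$$E\sum_{\rm cells}2^kR(N_g)\le L^2\sum_k2^kR(\nu_{(k-2)_+})\le7L^2\mathcal R. \tag{4}$$
A bad visit has $2^k\le2\hat\Omega_{j-1}\le8\hat\Omega_{j-1}\zeta_{j-1}^2$. Hence (3) and the choice of $\eta$ give $\hat{\mathcal R}\le7L^2\mathcal R+\mathcal B/2$. It follows that
$$\mathcal B\le\hat{\mathcal R}\le14L^2\mathcal R. \tag{5}$$

*Step 3: linearization.* Let $J$ be the first stage at which the window is not sound, with $J=\infty$ if there is none. The event $\{J=l\}$ belongs to $\mathcal F_{s,l}$, so
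$$E(\Omega_j1\{J\le j\})=\sum_{l\le j}E(\Omega_{l-1}1\{J=l\}).$$
There are two ways to have $J=l$.

- The visit is rejected. It is then good, and $\Omega_{l-1}\le2^{k+1}$. If a cell rejects $v'\ge1$ good visits, its visit number $v'$ is rejected, so $\eta v'<R(v')\le R(N_g)$. By (4), the expected contribution over all windows is at most $14L^2\mathcal R/\eta$.
- The visit is accepted and $\zeta_l>1/2$. Then $\Omega_{l-1}\le2\hat\Omega_{l-1}\le8\Gamma\hat\Omega_l\zeta_l^2$, which is controlled by (3) and (5).

Consequently, $\Theta_j=\Omega_j1\{J\le j\}+6\hat\Omega_j\zeta_j^2$ satisfies $E\sum_{s,j}\Theta_{s,j}\le CL^7\mathcal R$.

Put $\bar\Omega_j=\hat\Omega_j(1-\sum_{l\le j}\chi_l)$. Then
$$|\Omega_j-\bar\Omega_j|\le\Theta_j,\qquad (\Omega_j-\hat\Omega_j)^2\le2\Omega_j\Theta_j+\Theta_j^2. \tag{6}$$
At sound stages, both bounds follow from (2). At other stages, either $\hat\Omega_j=0$ or $1+\zeta_j\le6\zeta_j^2$, and both follow from the triangle inequality.

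*Step 4: the two corrections.* For a label $z=b\pm g$,
$$(a-z)^2-(p-z)^2=(a-b)^2-(p-b)^2\pm2g(p-a).$$
Summing over the accepted visits to a cell, the regret bound for its copy $(l,\pm)$ gives
$$\pm2\sum_s g_{s,j,l}(p_{s,l}-a^\pm_{s,j,l})\le R(N)+\sum_s e_{s,l}^2 .$$
Also, $(\bar\Omega_{s,j}-\Omega^\pm_{s,j})\Delta_{s,j}=\Gamma^22^k\sum_{l\le j}g_{s,j,l}(p_{s,l}-a^\pm_{s,j,l})$. Summing over the cells of stage $j$, we obtain, for both signs,
$$\pm\sum_s(\bar\Omega_{s,j}-\Omega_{s,j}^\pm)\Delta_{s,j}\le Z_j:=\frac{\Gamma^2}2\sum_{\text{cells of stage }j}2^k\Big\{LR(N)+\sum_{s\text{ accepted}}\ \sum_{l\le j}e_{s,l}^2\Big\}. \tag{7}$$
At accepted visits, $2^k\le1+2\Gamma\hat\Omega_j$. So (3) and (5) give $E\sum_jZ_j\le CL^5\mathcal R$.

Define the gap $H_j=\sum_s(\Omega^+_{s,j}-\Omega^-_{s,j})\Delta_{s,j}$. Its term for an accepted visit is $\hat\Omega_jG_j\Delta_j$. Since $\hat\mu_j$ is a projection onto $[0,1]$ and $\hat\mu_{j+1}\in[0,1]$,
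$$G_j\Delta_j\le\lambda^{-1}\hat\Omega_{j-1}(\hat\mu_j-\tilde\mu_j)\Delta_j .$$
This bounds $H_j$ above, and adding the two inequalities in (7) bounds it below:
$$-2Z_j\le H_j\le\lambda^{-1}\sum_s\hat\Omega_{s,j-1}\hat\Omega_{s,j}(\hat\mu_{s,j}-\tilde\mu_{s,j})\Delta_{s,j}. \tag{8}$$

*Step 5: conclusion.* Summation by parts gives
$$\sum_s\Big(\hat\mu_{s,1}+\sum_j\Omega_{s,j}\Delta_{s,j}\Big)=n\bar\tau+\sum_tD_t .$$
By (7), $\big|\sum_s\{(\Omega^+_{s,j}+\Omega^-_{s,j})/2-\bar\Omega_{s,j}\}\Delta_{s,j}\big|\le Z_j+H_j/2$. Put $Z=\sum_{s,j}\Theta_{s,j}+\sum_jZ_j$. Using (6) and $|\Delta_{s,j}|\le1$, we conclude that
$$\Big|n(\hat\tau-\bar\tau)-\sum_tD_t\Big|\le Z+\frac12\sum_jH_j,\qquad EZ\le CL^7\mathcal R. \tag{9}$$
For $\lambda=\infty$, (8) gives $H_j\le0$. ∎

### S.2 Proof of Theorem 2

Doob's inequality gives $2^{kr}\nu_k\le\ell_r^r$, and $\nu_k=0$ for $k>L\log_2\Gamma$. Hence $\mathcal R\le CLA\ell_r$ and $Z\ll\sigma$.

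The contribution of $(s,j)$ to $D_t$ or $D_t^*$ is at most $2\Gamma\Omega_{s,j-1}$ in absolute value. Thus
$$\sum_tE|D_t|^r\le(2\Gamma L\ell_r)^r=o(\sigma^r),$$
and the same holds for $D_t^*$. A martingale array that satisfies this Lyapunov condition, and whose normalized conditional variance tends to one, is asymptotically standard normal (Hall and Heyde, 1980, Section 3.2). This proves (a). In case (b), it gives the normal limit of $\sigma^{-1}\sum_tD_t^*$.

Now assume (b). Doob's inequality gives $E\sum_s\Omega_s^{*2}\le4\ell_2^2$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{s,j}(\hat\Omega_{s,j}-\Omega_{s,j})^2\le2Z\max_s\Omega_s^*+Z^2\ll\sigma^2,\qquad \sum_{s,j}|\hat\Omega_{s,j-1}\hat\Omega_{s,j}-\Omega_{s,j-1}\Omega_{s,j}|\ll\sigma^2. \tag{10}$$
Since $\sigma\ll\lambda$, relations (8)–(10) give $n(\hat\tau-\bar\tau)=\sum_tD_t+o_p(\sigma)$.

It remains to replace $D_t$ by $D_t^*$. Put $h_{s,j}=\hat\mu_{s,j}-\mu_{s,j}$, so that $h_{s,L+1}=0$. We have $\lambda Z\ll\sigma^2$. Therefore (8), (10) and the condition on $\tilde\mu$ give
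$$\sum_s\Omega_{s,j-1}\Omega_{s,j}h_{s,j}\Delta_{s,j}\ge-U_j,\qquad\text{with }U_j\ge0\text{ and }\sum_jU_j\ll\sigma^2 .$$
Within a window, define
$$y_j=2\Omega_{j-1}\Omega_jh_j\Delta_j+\Omega_{j-1}^2h_j^2-\Omega_j^2h_{j+1}^2 .$$
Substituting $\Delta_j=\mu_{j+1}-\mu_j+h_{j+1}-h_j$ shows that
$$E(y_j\mid\mathcal F_{s,j})=-E\{(\Omega_{j-1}h_j-\Omega_jh_{j+1})^2\mid\mathcal F_{s,j}\}\le0 .$$
For fixed $j$, the centered $y_{s,j}$ are martingale differences in $s$, bounded by $C\Omega_{s,j-1}^2$.

Let $r'=\min(r,4)$. Interpolation between $\ell_2$ and $\ell_r$ gives $\ell_{r'}\ll\sigma$. The von Bahr–Esseen inequality states that $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$ for martingale differences and $1\le q\le2$. With $q=r'/2$, it gives $E(\sum_sy_{s,j})_+\le C\ell_{r'}^2$.

The sums $V_j=\sum_s\Omega_{s,j-1}^2h_{s,j}^2$ satisfy $V_{L+1}=0$ and
$$V_j-V_{j+1}\le\Big(\sum_sy_{s,j}\Big)_++2U_j .$$
Hence $\sum_jV_j\ll\sigma^2$. The martingale $\sum_t(D_t-D_t^*)$ has predictable variation at most $\Gamma^2L\sum_jV_j$, so it is $o_p(\sigma)$ by Lenglart's inequality. This proves the normal limit.

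Finally, let $\hat D_t=\sum_{s+j-1=t}\hat\Omega_{s,j}\Delta_{s,j}$. The difference $\hat D_t-D_t^*$ is a sum of at most $L$ terms of the form $(\hat\Omega_j-\Omega_j)\Delta_j+\Omega_j(h_{j+1}-h_j)$. So $\sum_t(\hat D_t-D_t^*)^2\ll\sigma^2$. The von Bahr–Esseen inequality also gives $\sum_t\{D_t^{*2}-E(D_t^{*2}\mid\mathcal F_t)\}=o_p(\sigma^2)$. Thus $\hat\sigma/\sigma\to1$. ∎

### S.3 Two Lemmas on Regret

The first lemma collects standard facts (Abernethy et al., 2009; Rakhlin and Sridharan, 2014).

**Lemma 1.** Let $\mathcal P$ be separable.

(i) $R_m$ is nondecreasing, and $R_{im}\le iR_m$ for positive integers $i$.

(ii) One algorithm has regret at most $R_m+C\log(m+1)$ against $\mathcal P^+$, for every $m$.

(iii) Suppose that $R_m>0$ and that $\mathcal P$ has values in $[\epsilon_0,1-\epsilon_0]$. There are a random $z\in\{-1,2\}^m$, an element $\mathbf f\in\mathcal P$ determined by $z$, and $x_i\in\mathcal X$, $v_i\in[\epsilon_0,1-\epsilon_0]$ determined by $z_{<i}$, such that
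$$E\sum_i(2\xi_i\phi_i-\phi_i^2)\ge R_m/2,\qquad \xi_i=z_i-E(z_i\mid z_{<i}),\quad \phi_i=\mathbf f(x_i)-v_i .$$

*Proof.* (i) Appending rounds with labels $f(x)$ cannot reduce the regret against $f$. Restarting every $m$ rounds gives the second claim.

For the rest, we may take $\mathcal P$ countable. For bounded $F:\mathcal P\to\mathbb R$, put $F_{x,z}(f)=F(f)+2zf(x)-f(x)^2$. Backward induction gives $R_m=\Phi_m(0)$, where $\Phi_0(F)=\sup F$ and
$$\Phi_m(F)=\sup_x\min_a\max_z\{a^2-2az+\Phi_{m-1}(F_{x,z})\}.$$
If $\Phi_{m-1}$ is convex, the maximum is attained at $z\in\{-1,2\}$. The minimax theorem then gives
$$\Phi_m(F)=\sup_x\max_\pi\{-(E_\pi z)^2+E_\pi\Phi_{m-1}(F_{x,z})\}, \tag{11}$$
where $\pi$ ranges over laws on $\{-1,2\}$. By induction, each $\Phi_m$ is convex and lower semicontinuous in the product topology. The minimizing $a$ is a continuous function of $\Phi_{m-1}(F_{x,-1})$ and $\Phi_{m-1}(F_{x,2})$, so the optimal algorithm is measurable.

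(ii) At contexts $(*,u)$, predict $u$ and make no update. At other contexts, use exponential weights. Give prior mass $1/2$ to the predictor $u$, and mass $1/\{2m(m+1)\}$ to the optimal algorithm for horizon $m$, continued arbitrarily after that horizon. The map $a\mapsto e^{-(a-z)^2/18}$ is concave on $[-1,2]$. So the added regret against each component is at most $18\log(1/\text{mass})$.

(iii) Unroll (11) with nearly optimal choices, and let $\mathbf f$ nearly attain the last supremum. This gives the inequality with $v_i=E(z_i\mid z_{<i})$. Projecting $v_i$ onto $[\epsilon_0,1-\epsilon_0]$ preserves $E\xi_i\phi_i$ and does not increase $\phi_i^2$. ∎

The next lemma gives two explanations of the same data. It uses a covariate that tracks a posterior mean. Related adaptive covariates appear in the lower bounds of Khamaru et al. (2021) and Lattimore (2023).

**Lemma 2.** In the setting of Theorem 3, for every $m$ there is a finitely supported law of $\mathbf f\in\mathcal P$ and $(C_t,W_t,Y_t)_{t\le m}$ with the following properties. The covariate $C_t$ contains a pair $(X_t,U_t)$, the outcome $Y_t$ lies in $[0,1]$, and
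$$P(W_t=1\mid\mathcal F_t,\mathbf f)=\mathbf f(X_t),\qquad P(W_t=1\mid\mathcal F_t)=U_t .$$
Moreover, the numbers $\gamma_t=E[\{\omega_t(U_t)-\omega_t(\mathbf f(X_t))\}Y_t]$ are nonnegative, and $\sum_t\gamma_t\ge cR_m$.

*Proof.* If $R_m=0$, use a fixed $\mathbf f$ and zero outcomes. Otherwise, put $\epsilon_1=\epsilon_0(1-\epsilon_0)$ and $q=\lceil18/\epsilon_1\rceil$. Apply Lemma 1(iii) with horizon $qm$, and write $S=\sum_iE\phi_i^2$.

Independently of $z$ and of each other, draw $J_t$ uniformly from $\{(t-1)q+1,\dots,tq\}$. Set $X_t=x_{J_t}$. Given $(z,J)$, draw the $W_t$ independently with means $\mathbf f(X_t)$. With $\Gamma=\max(\delta,1/\delta)$, put
$$U_t=E\{\mathbf f(X_t)\mid J_{\le t},z_{<J_t},W_{<t}\},\qquad Y_t=\frac12+\frac{\{1+(\delta-1)U_t\}\,\xi_{J_t}}{6\Gamma},$$
and $C_t=(J_t,z_{<J_t},X_t,U_t)$. Then $\mathcal F_t=\sigma(J_{\le t},z_{<J_t},W_{<t})$, and both propensity statements hold. Conditioning on $(z,J,W_{<t})$ gives
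$$\gamma_t=\frac{\delta-1}{6\Gamma}\Big[E(\phi_{J_t}\xi_{J_t})-E\{E(\phi_{J_t}\mid\mathcal F_t)\,E(\xi_{J_t}\mid\mathcal F_t)\}\Big]. \tag{12}$$

We must bound how much past treatments reveal about $\xi_{J_t}$. Compare this law with the one in which $W_t$ has mean $v_{J_t}$. The Kullback–Leibler divergence between them is
$$\sum_tE\,\mathrm{kl}\{\mathbf f(X_t),v_{J_t}\}\le S/(q\epsilon_1).$$
Now expand the same divergence in another order. Reveal $J$ first, and then $z_1,z_2,\dots$, inserting $W_t$ just before $z_{J_t}$. Let $\mathcal H_i$ contain everything revealed before $z_i$. Under the comparison law, $z_i$ given $\mathcal H_i$ has its original law given $z_{<i}$. The chain rule and Pinsker's inequality therefore give
$$\sum_iE\{E(\xi_i\mid\mathcal H_i)^2\}\le\frac{9S}{2q\epsilon_1}.$$
On $\{J_t=i\}$, we have $E(\xi_{J_t}\mid\mathcal F_t)=E(\xi_i\mid z_{<i},J_{<t},W_{<t})$. This variable is independent of $J_t$, and its conditioning field lies inside $\mathcal H_i$. By Jensen's inequality,
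$$\sum_tE\{E(\xi_{J_t}\mid\mathcal F_t)^2\}\le\frac{9S}{2q^2\epsilon_1}\le\frac S{4q}.$$
Also $\sum_tE\phi_{J_t}^2=S/q$. By the Cauchy–Schwarz inequality, the brackets in (12) sum to at least
$$\frac1q\Big(\frac{R_{qm}}4+\frac S2\Big)-\frac S{2q}\ge\frac{R_m}{4q}.$$
Finally, replace $Y_t$ by $1-Y_t$ whenever $\gamma_t<0$. This changes the sign of $\gamma_t$ and leaves the filtration unchanged. ∎

### S.4 Proof of Theorem 3

Exchanging the treatment labels replaces $\delta$ by $1/\delta$, so from here on we assume $\delta>1$.

*The least favorable propensities.* For $r>1$, the function maximized in $K(r)$ equals 1 at $p\in\{0,1\}$ and exceeds 1 in between. Its only stationary point, and hence its maximizer, is $p(r)$ below. We pair it with a tilted probability $w(r)$:
$$p(r)=\frac1{r-1}\Big(\frac1{\delta-1}-\frac r{\delta^r-1}\Big),\qquad w(r)=\frac{\delta^rp(r)}{1+(\delta^r-1)p(r)} .$$
Both extend continuously to $r=1$, with $p(1)=p^\circ$. The Gibbs variational formula gives, for $r\ge1$,
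$$r\Lambda(w,p)-\mathrm{kl}(w,p)\le\log K(r),\qquad\text{with equality at }(w(r),p(r)). \tag{13}$$
Write $\Lambda_r$ and $\mathrm{kl}_r$ for the values along this curve. Direct calculation gives $\Lambda_1=\mathrm{kl}_1=\kappa(\delta)$. As $r\to\infty$, we have $p(r)\to0$ and $w(r)\to1$, so $\Lambda_r\to\log\delta$ and $\mathrm{kl}_r\to\infty$.

*Upper bound.* By Lemma 1(i) and (ii), Assumption 3 holds for $\mathcal P^+$ with
$$R(x)=\min\Big\{9x,\ \inf_{m\ge1}(1+x/m)R_m+C\sqrt x\Big\}\le C'\varphi(x).$$
Split $\sum_tD_t$ according to the stage $j$ and the dyadic interval $[2^k,2^{k+1})$ containing $\max(1,\Omega_{s,j-1})$. Each piece is a martingale with increments at most $C2^k$. In expectation, at most $\nu_k$ of these increments are nonzero. Its mean absolute value is therefore at most $C2^k\min(\nu_k,\sqrt{\nu_k})$. Together with Theorem 1, this gives
$$nE|\hat\tau-\bar\tau|\le CL^7\sum_k2^k\varphi(\nu_k).$$

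There are $O(L)$ nonzero terms, so it suffices to bound each by $n\mathcal E$. Write $2^k=e^{Ly}$. Since $\Omega_s^*<\delta^L$ almost surely, we may assume $y<\log\delta$. Doob's inequality gives $\nu_k\le nK(r)^Le^{-rLy}$ for all $r\ge1$.

- If $y\ge\kappa$, choose $r$ with $\Lambda_r=y$. By (13), $\nu_k\le ne^{-L\,\mathrm{kl}_r}$.
- If $y<\kappa$, put $w=\delta p/\{1+(\delta-1)p\}$, so that $\Lambda(w,p)=\mathrm{kl}(w,p)$. By continuity, some $p\in[0,p^\circ]$ makes this value equal to $y$. The bound with $r=1$ gives $\nu_k\le ne^{-L\,\mathrm{kl}(w,p)}$.

Since $\varphi$ is nondecreasing, $2^k\varphi(\nu_k)\le n\mathcal E$ in both cases.

*Lower bound.* Fix $(w,p)$ with $\mathrm{kl}(w,p)<\infty$. Choose an integer $h\in[0,L-1]$ with $wL-1\le h\le wL$. Consider the $N=\lceil n/L\rceil$ disjoint windows that start on days $1,L+1,\dots$. Unless stated otherwise, each day has context $(*,p)$, an independent Bernoulli$(p)$ treatment and outcome zero.

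Call one of these windows *selected* if exactly $h$ of its first $L-1$ days are treated. The probability $\pi$ of selection and the weight $M$ of those days satisfy
$$\pi\ge cL^{-2}e^{-L\,\mathrm{kl}(w,p)},\qquad M\ge e^{L\Lambda(w,p)}/\delta. \tag{14}$$
The second bound is immediate. For the first, note that $p^h(1-p)^{L-1-h}\ge p^{wL}(1-p)^{(1-w)L}$. Put $F(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. The method of types gives $\binom{L-1}h\ge L^{-1}e^{F(h,L-1-h)}$. The bound now follows from
$$F\{wL,(1-w)L\}-F(h,L-1-h)\le2+\log L .$$

Write $x=N\pi$. We use two constructions.

First, give the last day of each selected window an independent Bernoulli$(\vartheta)$ outcome. Then $n\bar\tau=xM\vartheta$. The laws for $\vartheta=\frac12+\frac14\min(1,x^{-1/2})$ and $\vartheta=\frac12$ have divergence at most $1/4$. Le Cam's two-point bound gives
$$n\mathcal M(\mathcal P^+)\ge cM\min(x,\sqrt x).$$

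Second, suppose $x\ge1$, and let $m=\lfloor x\rfloor$. Draw the sequence of Lemma 2 independently of the selections. Place its successive terms on the last days of the first $m$ selected windows, with contexts $(X_t,U_t)$. The resulting law $Q$ belongs to the model, with propensity function $(x,u)\mapsto u$. Each conditional law $P_f=Q(\,\cdot\mid\mathbf f=f)$ also belongs to it, with propensity function $f$.

Any estimator has the same mean under $Q$ as under the mixture of the $P_f$. Hence
$$2\mathcal M(\mathcal P^+)\ge\Big|E_Q\bar\tau_Q-\sum_fQ(\mathbf f=f)\,E_{P_f}\bar\tau_{P_f}\Big|. \tag{15}$$
Let $N'$ be the number of selected windows. The right side of (15) equals $n^{-1}M\sum_{t\le m}P(N'\ge t)\gamma_t$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So Lemma 2 gives $n\mathcal M(\mathcal P^+)\ge cMR_m$.

By Lemma 1(i), the two constructions together give $n\mathcal M(\mathcal P^+)\ge cM\varphi(x)$. The same lemma gives $\varphi(ax)\le2a\varphi(x)$ for $a\ge1$. By (14), $x\ge cL^{-3}ne^{-L\,\mathrm{kl}(w,p)}$. Taking the supremum over $(w,p)$ completes the proof. ∎

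### S.5 Proofs of the Corollaries

*Proof of Corollary 1.* Let $0\le\beta<1$ and $m\ge1$, and write $y=me^{-L\,\mathrm{kl}(w,p)}$. We claim that
$$\sup_{w,p}e^{L\Lambda(w,p)}\min(y,y^\beta)=m\,\rho(m,1/\beta). \tag{16}$$
For $1\le r\le1/\beta$, we have $\min(y,y^\beta)\le y^{1/r}$. So (13) bounds the left side by $\{mK(r)^L\}^{1/r}$.

Both inequalities become equalities at some point of the curve $(w(r),p(r))$. Take $r=1$ if $y\le1$ there. Take $r=1/\beta$ if $\beta>0$ and $y\ge1$ there. Otherwise, continuity gives an intermediate $r$ with $y=1$. This proves (16).

In (i), $\varphi(x)\asymp\min(x,x^{1/2})$. In (ii), $\varphi(x)\asymp\min(x,x^{1-\alpha/d})$. In (iii), for $x\le n$, $\varphi(x)$ is within a factor $C\log(n+1)$ of $\min(x,\sqrt x)+d\min(x/d,1)$. Apply (16) to each term. The explicit formula in (i) follows from
$$p(2)=\frac1{1+\delta},\qquad K(2)=\frac{(1+\delta)^2}{4\delta},\qquad \mathrm{kl}_2=\frac{\delta-1}{\delta+1}\log\delta .$$
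∎

*Proof of Corollary 2.* (i) Relation (13) at order 1 gives $\Lambda_r\le\mathrm{kl}_r$. Its equality case at order $r$ then gives $\log K(r)\le(r-1)\Lambda_r$. Since $\Lambda_r\to\kappa$ as $r\downarrow1$, a fixed $r$ close to 1 makes both terms of Corollary 1(iii) polynomially small. As $L=O(\log n)$, Theorem 3 proves the claim.

(ii) Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. The context $(\operatorname{logit}p^\circ)\mathbf e_1$ with $\theta_1=1$ gives the constant propensity $p^\circ$. Under the intervention, the daily log weights are then independent and bounded, with mean $\kappa$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $L\kappa\ge(1+\epsilon/2)\log n$. For $\vartheta\in\{0,1\}$, set
$$Y_{s+L-1}=\vartheta\,1\{\Omega_{s,L}>n\log n\},$$
with earlier outcomes zero. The law of large numbers gives $\bar\tau\to\vartheta$. By Markov's inequality and a union bound, the two laws differ by at most $1/\log n$ in total variation. Hence $\liminf\mathcal M(\mathcal P)\ge1/2$.

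Otherwise, $a>0$ and $L=O(\log n)=o(d)$. Put $M=(n/d)^{1+\epsilon/2}$. Call day $t\ge L$ *marked* if $\prod_{i=t-L+1}^{t-1}\omega_i(p^\circ)>M$. Draw independent fair bits $\beta_1,\dots,\beta_{d-1}$, and fix a small $\gamma>0$.

On the $i$th marked day, for $i<d$, add $\mathbf e_{i+1}$ to the context and let the outcome be $\beta_i$. Choose $\theta_{i+1}\in[-1,1]$ so that the propensity on that day is $p^\circ+\gamma(2\beta_i-1)$. All other outcomes are zero. For each $\beta$, this law belongs to the model. Each bit is independent of the history before the day on which it is used, so the average of $E\bar\tau$ over $\beta$ is at most $1/2$.

The mixture $Q$ over $\beta$ has the constant propensity $p^\circ$, so it belongs to the model with $\theta=\mathbf e_1$. On each of the first $d-1$ marked days,
$$E_Q\{\omega_t(p^\circ)Y_t\mid\mathcal F_t\}=\frac12+c_0,\qquad c_0=\frac{(\delta-1)\gamma}{2\{1+(\delta-1)p^\circ\}} .$$
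Under $Q$, the expected number of marked days is at most $n/M=o(d)$. So, with probability tending to one, every window starts with at least $L$ unused bits. Under the intervention, the last day of a window is marked with probability tending to one. Hence $E_Q\bar\tau_Q\to1/2+c_0$. The argument for (15) now gives $\liminf\mathcal M(\mathcal P)\ge c_0/2$. ∎

## References

Abernethy, J., Agarwal, A., Bartlett, P. and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. *COLT*.

Ballinari, D. and Wehrli, A. (2024). Semiparametric inference for impulse response functions using double/debiased machine learning. Preprint.

Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands. *Journal of the American Statistical Association* 114.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

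Dempsey, W. and Huch, E. (2025). Stable central limit theorems for discrete-time lag martingale difference arrays. arXiv:2510.06524.

Farina, G. and Perdomo, J. C. (2026). An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

Garg, S., Jung, C., Reingold, O. and Roth, A. (2024). Oracle efficient online multicalibration and omniprediction. *SODA*.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

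Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *Journal of Causal Inference* 9.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.

Papadogeorgou, G., Imai, K., Lyall, J. and Li, F. (2022). Causal inference with spatio-temporal data. *Journal of the Royal Statistical Society, Series B* 84.

Rakhlin, A. and Sridharan, K. (2014). Online nonparametric regression. arXiv:1402.2594.

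van der Laan, M. J. and Malenica, I. (2018). Robust estimation of data-dependent causal effects based on observing a single time-series. Preprint.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wu, X., Weinberger, K. R., Wellenius, G. A., Dominici, F. and Braun, D. (2021). Assessing the causal effects of a stochastic intervention in time series data: Are heat alerts effective in preventing deaths and hospitalizations? arXiv:2102.10478.
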